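# When Adversarially Robust Models Must Transfer: Necessary and Sufficient Conditions for Domain Transferability from a Single Source Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarially robust models often transfer better than standard ones. It is disputed whether robustness itself is responsible, or only the regularization that comes with it. We determine exactly how much transferability robustness implies when the two domains share a hidden subspace of $\mathbb R^d$ and the remaining directions are Gaussian noise. There is one source task, and nothing is assumed about the architecture or training of the source classifier. For all sample sizes $1\ll n\ll d$, the minimax target error converges to the value of an explicit finite-dimensional problem. The principal components of the classifier's adversarial perturbations at pure noise inputs attain this value. On clustered data the formula gives a critical radius above which every robust classifier transfers. On orthogonal clusters, the guaranteed target accuracy is essentially the square of the normalized radius. Without any subspace assumption, we prove a sharp inequality showing that the gradients of every sufficiently robust classifier denoise its inputs. We also exhibit networks for which adversarial training yields transferable features and weight decay alone, at any strength, does not.

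## 1 Introduction

Domain transferability is the extent to which a model trained on a *source* domain helps to learn a *target* domain from few examples. Most guarantees for learned representations require many diverse source tasks (Tripuraneni et al., 2020; Du et al., 2021), because a model can solve one task while discarding what other tasks need.

Adversarial robustness asks that predictions survive small perturbations of the input. It concerns the source task alone, yet robust models often transfer better (Salman et al., 2020; Utrera et al., 2021). Xu et al. (2022) showed that, without further conditions, robustness is neither necessary nor sufficient for transferability, and proposed regularization as the explanation. Their bound controls the target loss minus the source loss, a difference that can shrink simply because the source loss grows. Two questions remain. *When does robustness by itself guarantee a small target error? How much robustness is needed?*

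We answer the first question with an identity. Suppose the domains $S,T$ share a hidden $k$-dimensional subspace, and we are handed an arbitrary classifier with source error at most $\alpha$ under perturbations of radius $\epsilon$. With $1\ll n\ll d$ examples, the best target error that can be guaranteed converges to

$$\max\big\{B_0(T^C)\;:\;C\in\mathbb R^{k\times k},\ \|C\|\le1,\ B_\epsilon(S^C)\le\alpha\big\}.$$

Here $S^C,T^C$ are the domains seen through a noisy linear channel $C$, and $B_\epsilon$ is the least possible robust error. Thus robustness guarantees transfer exactly when every channel that permits robust classification of the source also preserves the target. We answer the second question by evaluating this formula.

**Technical contributions.**

- We extract from any classifier a representation whose dimension does not depend on $d$ and which nearly preserves its robust accuracy. We prove that no use of the classifier has an asymptotically better worst-case target error (Sections 2.2 and 2.3).
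- For arbitrary signal distributions, we prove a sharp bound on how well a classifier's gradients recover the clean signal, in terms of its average robust radius (Section 3).
- On clustered data we find the critical radius and a quadratic law for the target accuracy. The same radius makes the frozen first layer of a norm-bounded leaky-ReLU network transferable (Section 4). This separates adversarial training from weight decay (Section 2.1).

**Related Work.** The closest theory is that of Deng et al. (2021). They analyze particular training algorithms for linear models with sub-Gaussian noise, assuming diverse source tasks that number at least twice the latent dimension. Our results cover a single task and every measurable classifier, and they have a matching converse. Terzi et al. (2021) give an information-theoretic argument for the transferability of adversarially trained models. Nern et al. (2023) and Kumano (2026) study whether robustness is inherited downstream. Meng et al. (2026) characterize when a given representation can be reused, and stress that source accuracy does not decide this.

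On orthogonal clusters, gradient methods learn non-robust networks (Frei et al., 2023) that average the cluster centers (Li et al., 2025). Li et al. also show that training on cluster labels gives robustness. Theorem 4.2 is a converse: robustness gives the cluster labels. Proposition 2.1(a) is a simple instance of feature averaging and of minimum-norm class collapse (Xue et al., 2023). Gradients of robust models are known to resemble the signal (Tsipras et al., 2019). This has been analyzed for off-manifold robust and Bayes optimal models (Srinivas et al., 2023) and for minimizers of an optimal transport loss (Serrurier et al., 2023).

Several of our tools are known. Principal components of decision-boundary normals were used for attacks by Moosavi-Dezfooli et al. (2017). Controlling the discarded directions with the Poincaré inequality is the active subspace method (Constantine et al., 2014); De et al. (2021) use related gradient methods in property testing. Section 3 uses a variant of integrated and expected gradients (Sundararajan et al., 2017; Erion et al., 2021).

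## 2 Necessary and Sufficient Conditions for Domain Transferability

We start with an example and then treat arbitrary classifiers. Appendix A contains the proofs.

**Notations.** Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A classifier is any Borel map $h:\mathbb R^d\to\mathcal Y$. We write $\|\cdot\|$ for Euclidean and operator norms, and call a matrix of norm at most one a *contraction*. Let $\rho_y(x)=\operatorname{dist}(x,\{h\ne y\})$. For a distribution $P$ of $(x,y)$ and $\epsilon>0$, the robust error is

$$\mathrm{err}_\epsilon(h;P)=P\big(\rho_y(x)<\epsilon\big).$$

The usual error is $\mathrm{err}_0$, and $B_\epsilon(P)=\inf_h\mathrm{err}_\epsilon(h;P)$.

If $h$ is not constant, each $\rho_y$ is 1-Lipschitz, and $\rho=\sum_y\rho_y$ is the distance to the decision boundary. Off the boundary, $-\nabla\rho$ is the direction of the smallest adversarial perturbation. A nonnegative function has zero gradient at any zero where it is differentiable, so almost everywhere

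$$\nabla\rho_y(x)=\mathbf 1\{h(x)=y\}\,\nabla\rho(x),\qquad\|\nabla\rho(x)\|\le1.\tag{1}$$

Undefined gradients are set to zero. For a noise level $\sigma>0$, let $\gamma_m=N(0,\sigma^2I_m)$ and $\pi_m=\gamma_m\otimes\mathrm{Unif}(\mathcal Y)$.

### 2.1 A Toy Example: Weight Decay versus Adversarial Training

Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be orthonormal, with $K\ge4$ even. Half have source label $y_i=1$ and half have $y_i=-1$. The target task is to predict a uniform index $i$ from $\mu_i+z$, where $z\sim\gamma_d$.

The feature extractor is $f(x)=\phi(Wx)$, where $\phi(t)=\max(t,\kappa t)$ acts coordinatewise and $0<\kappa<1$. With $\ell(t)=\log(1+e^{-t})$ and $\lambda>0$, source training minimizes

$$\frac1K\sum_{i=1}^K\max_{\|\delta\|\le\epsilon}\ell\big(y_i\,a^\top f(\mu_i+\delta)\big)+\lambda\big(\|W\|_F^2+\|a\|^2\big).$$

**Proposition 2.1.**

(a) *Let $\epsilon=0$. For every $\lambda$, every width and every global minimizer, each head on $f$ has target accuracy at most $2/K$.*

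(b) *Let $\sqrt{3/8}\le\epsilon<1/\sqrt2$. Suppose the width and $1/\lambda$ exceed constants depending only on $K,\epsilon,\kappa$. For every global minimizer, a linear head built from one example per target class has expected error at most $2(K+1)\sigma^2/(\kappa\lambda)^2$.*

Accuracy $2/K$ is what the source label alone provides. The bound in (b) is independent of $d$, although the noise has norm about $\sigma\sqrt d$. Weight decay merges clusters with the same source label, whereas a robust classifier must keep them apart. We next show that this constraint does not depend on the architecture.

### 2.2 Upper Bound of the Target Error and Its Tightness

**Definition 2.2 (Latent domains and views).** A *latent domain* is a distribution $P$ of $(\xi,y)\in\mathbb R^k\times\mathcal Y$ whose density $r$ with respect to $\pi_k$ satisfies $\mathbb E_{\pi_k}r^2\le\Lambda<\infty$. For a contraction $C\in\mathbb R^{m\times k}$, the *view* $P^C$ is the distribution of

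$$\big(C\xi+(I-CC^\top)^{1/2}z,\ y\big),\qquad z\sim\gamma_m\text{ independent of }(\xi,y).$$

Fix latent domains $S,T$. The observed source and target are $S^U$ and $T^U$, where the unknown *embedding* $U\in\mathbb R^{d\times k}$ has orthonormal columns. An input is thus $U\xi$ plus Gaussian noise orthogonal to the range of $U$. No relation between $S$ and $T$ is assumed. Two standard models are special cases.

- In *multi-index domains*, $\xi\sim\gamma_k$ and the label depends arbitrarily on $\xi$. One can take $\Lambda=|\mathcal Y|$.
- In *additive domains*, $\xi=s+z$ with independent $z\sim\gamma_k$, and $(s,y)$ is arbitrary subject to $\|s\|\le R$. We call $s$ the signal. One can take $\Lambda=|\mathcal Y|e^{R^2/\sigma^2}$, and $P^C$ is the distribution of $(Cs+z',y)$ with $z'\sim\gamma_m$.

If $Q$ has orthonormal columns and $(x,y)\sim T^U$, then $(Q^\top x,y)\sim T^{Q^\top U}$. So $B_0(T^{Q^\top U})$ is the target error of the best head on the features $Q^\top x$.

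**Definition 2.3 (Transfer profile).** For $\epsilon>0$, let

$$\Psi(\epsilon,\alpha)=\sup\big\{B_0(T^C):C\in\mathbb R^{k\times k},\ \|C\|\le1,\ B_\epsilon(S^C)\le\alpha\big\},$$

with $\sup\emptyset=0$.

The profile does not involve $d$, and it is nonincreasing in $\epsilon$.

**Theorem 2.4.** *Let $h$ be any classifier, and let the columns of $Q\in\mathbb R^{d\times m}$ be $m$ leading orthonormal eigenvectors of*

$$M_h=\mathbb E_{z\sim\gamma_d}\big[\nabla\rho(z)\nabla\rho(z)^\top\big].$$

*For all $S,T,U$ and $0<\eta<\epsilon$, if $\mathrm{err}_\epsilon(h;S^U)\le\alpha$, then*

$$B_{\epsilon-\eta}\big(S^{Q^\top U}\big)\le\alpha'\quad\text{and}\quad B_0\big(T^{Q^\top U}\big)\le\Psi(\epsilon-\eta,\alpha'),\tag{2}$$

*where $\alpha'=\alpha+(\sigma/\eta)\sqrt{k\Lambda/m}$.*

**Interpretation:** The representation $Q^\top x$ is obtained by attacking $h$ at pure noise inputs. It uses no source or target data, and it serves all targets and radii at once. The dimension $m$ needed for a given accuracy is independent of $d$ and of the complexity of $h$.

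One might hope to do better by fine-tuning the whole model. The next theorem limits every such procedure.

**Theorem 2.5.** *Let $\epsilon>0$, $\alpha\ge B_\epsilon(S)$ and $d\ge2k$. There are a classifier $h$ and a random embedding $U$, always satisfying $\mathrm{err}_\epsilon(h;S^U)\le\alpha$, with the following property. Every learner that knows $S,T,h$ and receives $n$ labeled examples from each of $S^U$ and $T^U$ has expected target error at least*

$$\Psi(\epsilon,\alpha)-\sqrt{2k\Lambda}\,\Big(\frac{2n\log\Lambda+1}{d-k}\Big)^{1/4}.\tag{3}$$

**Interpretation:** Some admissible classifier contains only the least favorable view in Definition 2.3, and $o(d)$ examples cannot supply the rest. The classifier is fixed in advance, so access to its implementation does not help.

### 2.3 The Minimax Target Error with Finite Samples

For learners as in Theorem 2.5, with output $\hat g$, define

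$$\mathrm{Risk}_{d,n}(\epsilon,\alpha)=\inf_{\text{learners}}\ \sup_{(U,h):\ \mathrm{err}_\epsilon(h;S^U)\le\alpha}\ \mathbb E\,\mathrm{err}_0(\hat g;T^U).$$

**Theorem 2.6 (Main theorem).** *Fix latent domains $S,T$, a radius $\epsilon>0$ and $\alpha\ge B_\epsilon(S)$. If $n\to\infty$ and $n/d\to0$, then*

$$\mathrm{Risk}_{d,n}(\epsilon,\alpha)\longrightarrow\Psi(\epsilon,\alpha).$$

*The limit is attained to any prescribed accuracy by freezing the representation of Theorem 2.4 and fitting a head to target examples, with $m$ and $n$ independent of $d$.*

**Interpretation:** In the limit, robust error $\alpha$ at radius $\epsilon$ guarantees target error $\beta$ if and only if

$$B_\epsilon(S^C)\le\alpha\ \Longrightarrow\ B_0(T^C)\le\beta\qquad\text{for every contraction }C.$$

This is a guarantee over all classifiers with that robust error. An individual non-robust model may still transfer well.

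For additive domains, $\Lambda$ can be exponential in $R^2/\sigma^2$. Both bounds have polynomial versions if we attack near the data. Start with $V_0=\{0\}$ and let $\Pi_j$ project onto $V_j$. For $j=1,\dots,m$, independently draw an unlabeled source input $x_j$, a uniform $t_j\in[0,1]$ and $z_j\sim\gamma_d$. Set

$$q_j=\Pi_{j-1}x_j+(I-\Pi_{j-1})\Big(t_jx_j+\sqrt{1-t_j^2}\,z_j\Big),\qquad V_j=V_{j-1}+\mathbb R\,\nabla\rho(q_j).$$

**Theorem 2.7.** *Let $S,T$ be additive with signals of norm at most $R$.*

(a) *Suppose $\mathrm{err}_\epsilon(h;S^U)\le\alpha$ and $0<\eta<\epsilon$. Let $Q$ be an orthonormal basis of $V_m$. With probability at least $1-\delta$, (2) holds with $\alpha'=\alpha+R\sqrt{k/m}/(\eta\delta)$.*

(b) *The term subtracted in (3) can be replaced by $2(R/\sigma)^2\sqrt{n/(d-k)}$.*

## 3 When Can a Robust Classifier Be Viewed as a Denoiser?

If the signals span all of $\mathbb R^d$, there is no subspace to extract. A robust classifier still provides a nonlinear representation.

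**General settings.** Let $y$ be uniform on $\{\pm1\}$ and let $x=\mu+z$. The distribution of $\mu$ given $y$ is arbitrary with finite second moment. The noise $z\sim N(0,\Gamma)$ is independent of $(\mu,y)$, with $\Gamma\succ0$. For a nonconstant classifier, let $F=\rho_{+1}-\rho_{-1}$ be its signed distance function, and put

$$\bar\epsilon=\mathbb E[yF(x)],\qquad D^2=\mathbb E\|\mu_+-\mu_-\|^2,$$

where $\mu_+,\mu_-$ are independent signals from the two classes. Thus $\bar\epsilon$ is the average robust radius, with mistakes counted negatively.

**Gradient features.** Independently draw $m$ reference inputs $x_j^b$ from each class $b$, uniform $t_j\in[0,1]$ and $z_j\sim N(0,\Gamma)$. Define

$$f_b(x)=\frac bm\sum_{j=1}^m\nabla F\Big(t_jx+(1-t_j)x_j^{-b}+\sqrt{2t_j(1-t_j)}\,z_j\Big).$$

**Theorem 3.1.** *There are vectors $c_{+1},c_{-1}$ such that, in expectation over the example and the reference draws,*

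$$\mathbb E\big\|\mu-c_y-2\bar\epsilon f_y(x)\big\|^2\le\frac{D^2}2-2\bar\epsilon^{\,2}+\frac{4\bar\epsilon^{\,2}}m.\tag{4}$$

*For every limiting ratio $2\bar\epsilon/D\in(0,1]$, there are examples in which (4) becomes an equality as $\Gamma\to0$ and $m\to\infty$.*

**Interpretation:** Neither the dimension nor the size of the noise appears on the right of (4). The within-class variance of $\mu$ is $(D^2-\|\mathbb E\mu_+-\mathbb E\mu_-\|^2)/2$, and the best linear classifier has $2\bar\epsilon=\|\mathbb E\mu_+-\mathbb E\mu_-\|$. So for large $m$, any average robustness beyond the linear optimum forces the gradients to explain variation *within* the classes.

Now give the same inputs new labels, and take a 1-Lipschitz loss with values in $[0,1]$. A predictor $w^\top\mu$ on the clean signal can be replaced by $w^\top(c_{h(x)}+2\bar\epsilon f_{h(x)}(x))$. This is a linear head on the bounded features $(h(x),f_{h(x)}(x))$. Its expected extra loss is at most the source error of $h$ plus $\|w\|$ times the square root of the right side of (4).

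## 4 Evaluation of the Transfer Profile

We now evaluate $\Psi$ analytically. In this section $S,T$ are additive, each with at most $K$ signals and at least two labels. Every signal has one label, probability at least $p$, and norm at most $R$.

### 4.1 The Critical Radius

Let $\mathcal V_S$ be the set of differences of source signals with different labels, and define $\mathcal V_T$ likewise. Put

$$\epsilon_{\max}=\tfrac12\min_{u\in\mathcal V_S}\|u\|,\qquad\epsilon^*=\tfrac12\max_{v\in\mathcal V_T}\min_{u\in\mathcal V_S}\operatorname{dist}(u,\mathbb Rv),\qquad\Delta=\min_{v\in\mathcal V_T}\|v\|.$$

Without noise, $\epsilon_{\max}$ is the largest achievable radius. The radius $\epsilon^*$ is the largest one achievable while ignoring some direction that the target needs.

**Theorem 4.1.** *Let $0<\alpha<p$.*

(a) *If $\epsilon>\epsilon^*$, then $\Psi(\epsilon,\alpha)\le K\exp\big(-\Delta^2(\epsilon-\epsilon^*)^2/(8R^2\sigma^2)\big)$.*

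(b) *If $0<\epsilon<\epsilon^*$ and $K\exp\big(-(\epsilon^*-\epsilon)^2/(2\sigma^2)\big)\le\alpha$, then $\Psi(\epsilon,\alpha)\ge p$.*

**Interpretation:** As $\sigma\to0$, the guaranteed target error vanishes above $\epsilon^*$ and does not vanish below it. The interval $(\epsilon^*,\epsilon_{\max})$ is nonempty whenever some shortest source difference is orthogonal to no target difference. By Theorem 2.7(a), the bound in (a), with $\epsilon-\epsilon^*$ halved, is reached with

$$m=O\!\left(\frac{kR^2}{\delta^2(p-\alpha)^2(\epsilon-\epsilon^*)^2}\right)$$

attacks and unlabeled examples.

### 4.2 Robustness and Transferability on Orthogonal Clusters

Return to the toy geometry, with uniform signals $Re_1,\dots,Re_K$, balanced binary source labels, and the index as target label. Then $\epsilon_{\max}=R/\sqrt2$.

If $v$ joins signals with different source labels, then $v\in\mathcal V_S$. Otherwise $\max_{u\in\mathcal V_S}|\langle u,v\rangle|=R^2$, so the least squared distance to $\mathbb Rv$ is $3R^2/2$. Hence $\epsilon^*=\sqrt{3/8}\,R$. Below this radius the guarantee degrades gradually.

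**Theorem 4.2.** *Let $0<\alpha<1/5$, $\tau=\sigma\sqrt{8\log(K/\alpha)}$ and $\tau<\epsilon\le\epsilon_{\max}-\tau$. Then*

$$1-\Psi(\epsilon,\alpha)\ \ge\ (1-5\alpha)\Big(\frac{\epsilon-\tau}{\epsilon_{\max}}\Big)^2.$$

*Conversely, $1-\Psi(\epsilon,\alpha)\le1/q$ for every divisor $q$ of $K/2$ with $\big((\epsilon+\tau)/\epsilon_{\max}\big)^2\le1/q$.*

**Interpretation:** For small $\alpha$ and $\tau$, a classifier trained on binary labels alone guarantees $K$-way accuracy about $(\epsilon/\epsilon_{\max})^2$. This is sharp at each value $1/q$. For $q=K/2$, the witness in the proof is a linear classifier with small source error, and it guarantees only $2/K$. A small function class and a small source error therefore cannot replace robustness.

### 4.3 Frozen Features

No general theorem can hold for the last layer of a deep network, since that layer may contain only the predicted label. For the first layer, the critical radius suffices, and the noise need not be Gaussian.

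**Proposition 4.3.** *Let the source labels be $\pm1$. Let $f(x)=\phi(Wx+b)$ with $\phi$ as in Section 2.1, and let $H$ be $L$-Lipschitz. Suppose $yH(f(Us+\delta))\ge1$ for all source signals $(s,y)$ and all $\|\delta\|\le\epsilon^*$. Let the target noise, given the signal, have mean zero and covariance at most $\sigma^2I$. Then the nearest-prototype head on $f$, built from one noisy example of each target signal, has expected error at most*

$$16(K+1)\Big(\frac{\sigma LR\|W\|_F}{\kappa\Delta}\Big)^2.$$

**Interpretation:** Robustness keeps the target classes apart in the features. Regularization, through $L\|W\|_F$, limits how much noise reaches them.

## 5 Conclusions

We characterized the transferability implied by robustness on one source task, for arbitrary classifiers and arbitrary latent domains. The characterization assumes Euclidean attacks and Gaussian noise outside a shared subspace. It is statistical: we do not bound the cost of finding minimal perturbations or of fitting the head. Within this setting, robustness forces a classifier to retain information about tasks it was never trained on, and the transfer profile says how much.

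# Appendix

## A Proofs

### A.1 The toy example

**Proof of Proposition 2.1.** (a) Fix $a$ at its value in a minimizer, and complete the $\mu_i$ to an orthonormal basis. The objective separates over the images of these basis vectors under $W$. Since $\phi$ is a bijection, $f(\mu_i)$ minimizes

$$v\mapsto K^{-1}\ell(y_ia^\top v)+\lambda\|\phi^{-1}(v)\|^2.$$

This function is strictly convex, because $\phi^{-1}(t)^2$ equals $t^2$ for $t\ge0$ and $t^2/\kappa^2$ for $t<0$. So $W\mu_i$ depends only on $y_i$. The distribution of $f(\mu_i+z)$ then depends only on $y_i$, which limits the accuracy to $2/K$.

(b) Let $\Pi_\pm$ project onto the spans of the two classes. For $\|x-\mu_i\|\le\epsilon$,

$$y_i\big(\|\Pi_+x\|-\|\Pi_-x\|\big)\ge1-\sqrt2\,\epsilon>0.$$

A Euclidean norm is a multiple of the average of $|\langle w,\cdot\rangle|$ over unit vectors $w$. It is therefore a locally uniform limit of finite sums of such functions. Also $|t|=(\phi(t)+\phi(-t))/(1-\kappa)$. Approximating within the span of the $\mu_i$ and rescaling gives a network with adversarial loss at most $\ell(1)/(2K)$. Its width and weight norms depend only on $K,\epsilon,\kappa$.

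For large width and small $\lambda$, the minimum of the objective is thus at most $\ell(1)/K\le1$. Every minimizer has margin at least 1 on all $K$ balls, and $\|a\|\|W\|_F\le1/(2\lambda)$. Apply Proposition 4.3, proved independently below, with $L=\|a\|$, $R=1$, $\Delta=\sqrt2$ and $\epsilon^*=\sqrt{3/8}$. The nearest-prototype rule is a linear multiclass head. ∎

### A.2 Two lemmas on views

**Lemma A.1.** *Let $P$ be a latent domain with density $r$. The view $P^C$ has density*

$$r^C(v,y)=\mathbb E_{z\sim\gamma_k}\,r\big(C^\top v+(I-C^\top C)^{1/2}z,\ y\big)$$

*with respect to $\pi_m$. The map $C\mapsto P^C$ is continuous in total variation. For each $\epsilon\ge0$, $B_\epsilon(P^C)$ depends on $C$ only through $C^\top C$.*

*Proof.* If $\xi\sim\gamma_k$, the channel output $v$ has distribution $\gamma_m$. Given $v$, the vector $\xi$ is Gaussian with mean $C^\top v$ and covariance $\sigma^2(I-C^\top C)$. Changing measure by $r$ gives the density.

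The map $r\mapsto r^C$ is a conditional expectation, hence an $L^1$ contraction. For bounded continuous $r$, dominated convergence shows that $C\mapsto r^C$ is continuous in $L^1$. Such functions are dense, so continuity holds for all $r$.

Appending independent noise coordinates does not change $B_\epsilon$. Indeed, a classifier may ignore them. Conversely, fixing them at a suitable value in any classifier does not increase its robust error. Appending zero rows to $C$ appends such coordinates, and multiplying $C$ on the left by an orthogonal matrix applies an isometry to the input. Any two matrices with the same $C^\top C$ are related by these operations. ∎

In particular, contractions with any number of rows may be used in Definition 2.3.

The next lemma includes the existence of optimal robust classifiers; see Awasthi et al. (2021) for the binary case with closed balls.

**Lemma A.2.** *Let $\epsilon_j\to\epsilon>0$, $\alpha_j\to\alpha$, and let $C_j\to C$ be square contractions with $B_{\epsilon_j}(S^{C_j})\le\alpha_j$. Then some $h_0$ has $\mathrm{err}_\epsilon(h_0;S^C)\le\alpha$. Consequently $\limsup_j\Psi(\epsilon_j,\alpha_j)\le\Psi(\epsilon,\alpha)$ for all such sequences $\epsilon_j,\alpha_j$. If $\alpha\ge B_\epsilon(S)$, the supremum defining $\Psi(\epsilon,\alpha)$ is attained at a $C$ admitting such an $h_0$.*

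*Proof.* By Lemma A.1 we can choose $h_j$ with $\limsup_j\mathrm{err}_{\epsilon_j}(h_j;S^C)\le\alpha$. Let $\rho_y^j$ be their distance functions. By Arzelà–Ascoli, along a subsequence each $\min(\rho^j_y,\epsilon)$ converges locally uniformly to a function $u_y$. Put $A_y=\{u_y=\epsilon\}$.

Every point at distance less than $\epsilon$ from $A_y$ is labeled $y$ by all sufficiently late $h_j$. So the open $\epsilon$-neighborhoods of the $A_y$ are disjoint. Let $h_0$ equal $y$ on the neighborhood of $A_y$, and a fixed label elsewhere. If $x\notin A_y$, then eventually $\rho_y^j(x)<\epsilon_j$. Fatou's lemma gives

$$\mathrm{err}_\epsilon(h_0;S^C)\le S^C(x\notin A_y)\le\alpha.$$

For the remaining claims, take a convergent subsequence of near-maximizing contractions and use the continuity of $C\mapsto B_0(T^C)$. ∎

### A.3 The characterization

**Proof of Theorem 2.4.** The second inequality in (2) follows from the first and Lemma A.1. The first is immediate if $h$ is constant, so assume it is not.

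Let $V$ be the range of $Q$ and $V'$ the range of $(I-QQ^\top)U$. Let $\Pi,\Pi',\Pi''$ project onto $V$, $V'$ and $(V\oplus V')^\perp$. By (1), $\operatorname{tr}M_h\le1$, so the eigenvalues of $M_h$ on $V^\perp$ are at most $1/m$. Since $V'\subseteq V^\perp$ has dimension at most $k$,

$$\operatorname{tr}(\Pi'M_h)\le k/m.$$

Resample the $V'$ component of the input by setting $\tilde x=x-\Pi'x+\Pi'z'$, with independent $z'\sim\gamma_d$. For $x\sim\gamma_d$, the Gaussian Poincaré inequality on $V'$ and (1) give

$$\sum_y\mathbb E\big(\rho_y(x)-\rho_y(\tilde x)\big)^2\le2\sigma^2\sum_y\mathbb E\|\Pi'\nabla\rho_y(x)\|^2=2\sigma^2\operatorname{tr}(\Pi'M_h)\le\frac{2\sigma^2k}m.$$

The source has density $r(U^\top x,y)$ with respect to $\pi_d$. By Cauchy–Schwarz and $|\mathcal Y|\ge2$,

$$\mathbb E_{S^U}|\rho_y(x)-\rho_y(\tilde x)|\le\sigma\sqrt{k\Lambda/m}.$$

Markov's inequality now gives $\Pr(\rho_y(\tilde x)<\epsilon-\eta)\le\alpha'$ under the source.

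Write $\tilde x=\Pi x+w$, where $w=\Pi'z'+\Pi''x$. The range of $U$ lies in $V\oplus V'$, so the source density does not depend on $\Pi''x$. Hence $w$ is independent of $(\Pi x,y)$, and some fixed $w_0$ satisfies

$$\Pr\big(\rho_y(\Pi x+w_0)<\epsilon-\eta\big)\le\alpha'.$$

Since $Q$ is an isometry, the classifier $v\mapsto h(Qv+w_0)$ has error at most $\alpha'$ at radius $\epsilon-\eta$ on $S^{Q^\top U}$. ∎

The lower bounds use two classical facts. First, let $\zeta$ be a coordinate of a uniform unit vector in $\mathbb R^{d'}$. Its even moments are at most those of $N(0,1/d')$, so

$$\mathbb Ee^{t\zeta}\le e^{t^2/(2d')},\qquad\mathbb Ee^{d'\zeta^2/4}\le\sqrt2.\tag{5}$$

Second, let $X,X'\sim\gamma_k$ be jointly Gaussian with cross-covariance $\sigma^2\Theta$. Gebelein's inequality states that for square-integrable $\varphi$,

$$\operatorname{Cov}\big(\varphi(X),\varphi(X')\big)\le\|\Theta\|\operatorname{Var}\varphi(X).\tag{6}$$

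It follows by rotating $X$ and $X'$ to diagonalize $\Theta$ and expanding in Hermite polynomials.

**Proof of Theorem 2.5.** Take $C,h_0$ from Lemma A.2 with $B_0(T^C)=\Psi(\epsilon,\alpha)$. Put $d'=d-k$ and write $x=(v,w)\in\mathbb R^k\times\mathbb R^{d'}$. Let $O\in\mathbb R^{d'\times k}$ be uniform among matrices with orthonormal columns, and set

$$U=\begin{pmatrix}C\\O(I-C^\top C)^{1/2}\end{pmatrix},\qquad h(v,w)=h_0(v).$$

Then $U^\top U=I$ and $\mathrm{err}_\epsilon(h;S^U)=\mathrm{err}_\epsilon(h_0;S^C)\le\alpha$.

*Step 1: the data reveal little about $O$.* Let $Z$ be the $2n$ examples. Given $O$, each example has KL divergence at most $\log\Lambda$ from $\pi_d$, by Jensen's inequality. So $I(O;Z)\le2n\log\Lambda$.

Let $O'$ be a second draw from the posterior, conditionally independent of $O$ given $Z$. It is marginally uniform, and $I(O;O')\le I(O;Z)$. Under the product of the marginals, each entry of $O^\top O'$ is distributed as $\zeta$. The Donsker–Varadhan inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\varphi$ and (5), applied to each entry, give

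$$\mathbb E\|O^\top O'\|_F^2\le\frac{4k^2(2n\log\Lambda+1)}{d'}.\tag{7}$$

*Step 2: the predictive distribution.* With $r$ the density of $T$, the target density with respect to $\pi_d$ is

$$L_O(v,w,y)=r\big(C^\top v+(I-C^\top C)^{1/2}O^\top w,\ y\big).$$

Its average over $w$ is $\bar L=r^C(v,y)$, which does not depend on $O$. Apply (6) to $O^\top w$ and $O'^\top w$ for each fixed $(v,y)$, and integrate. This gives

$$\langle L_O-\bar L,\ L_{O'}-\bar L\rangle_{L^2(\pi_d)}\le\Lambda\|O^\top O'\|.$$

Given $Z$, a new target example has density $\hat L=\mathbb E[L_O\mid Z]$. Conditional independence yields

$$\mathbb E\|\hat L-\bar L\|^2_{L^2(\pi_d)}=\mathbb E\langle L_O-\bar L,\ L_{O'}-\bar L\rangle\le\Lambda\,\mathbb E\|O^\top O'\|.\tag{8}$$

The density $\bar L$ describes $T^C$ with independent noise appended. Every classifier has error at least $B_0(T^C)$ under it. So the learner's expected error is at least $B_0(T^C)-\mathbb E\|\hat L-\bar L\|_{L^2(\pi_d)}$. Combining (7), (8) and Jensen's inequality gives (3). ∎

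**Proof of Theorem 2.6.** Theorem 2.5 gives $\liminf\mathrm{Risk}_{d,n}\ge\Psi(\epsilon,\alpha)$.

For the other direction, fix $\tau>0$ and take $\eta=m^{-1/4}$ in Theorem 2.4. By Lemma A.2 there is an $m$, independent of $d$, such that every admissible pair $(U,h)$ satisfies

$$B_0(T^{Q^\top U})\le\Psi(\epsilon,\alpha)+\tau.$$

By Lemma A.1, the views $T^C$ with $C\in\mathbb R^{m\times k}$ form a compact set in total variation. Choose a finite $\tau$-net, and let $\mathcal G$ contain a Bayes classifier for each of its members. On every such view, some $g\in\mathcal G$ is within $2\tau$ of the Bayes error.

Minimize the empirical error over $\mathcal G$ on the target examples $(Q^\top x,y)$. By Hoeffding's maximal inequality, the expected target error is at most

$$\Psi(\epsilon,\alpha)+3\tau+\sqrt{2\log(2|\mathcal G|)/n}.$$

The class $\mathcal G$ does not depend on $d$, $U$ or $h$. Let $n\to\infty$ and then $\tau\to0$. ∎

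**Proof of Theorem 2.7(a).** Again assume $h$ is not constant. Write $x=\mu+z$ with $\mu=Us$. For an orthogonal projection $\Pi$, put

$$e(\Pi)=\mathbb E\,|\rho_y(\mu+z)-\rho_y(\Pi\mu+z)|.$$

Integrate along the segment between the two points. By Fubini's theorem, for almost every $z$, (1) holds at almost every point of this segment. Hence

$$e(\Pi)\le\int_0^1\mathbb E\,\big|\big\langle(I-\Pi)\nabla\rho\big(\Pi\mu+t(I-\Pi)\mu+z\big),\ \mu\big\rangle\big|\,dt.$$

Let $\mu_j$ be the signal part of $x_j$. Given the past, $\mu_j$ and $t_j$, the query $q_j$ is Gaussian with covariance $\sigma^2I$ and mean $\Pi_{j-1}\mu_j+t_j(I-\Pi_{j-1})\mu_j$. So with $u_j=(I-\Pi_{j-1})\nabla\rho(q_j)$,

$$\mathbb E\,e(\Pi_{j-1})\le\mathbb E|\langle u_j,\mu_j\rangle|\le R\,\mathbb E\|U^\top u_j\|.$$

The $u_j$ are mutually orthogonal and have norm at most one, so $\sum_j\|U^\top u_j\|^2\le k$. By Cauchy–Schwarz,

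$$\mathbb E\,\frac1m\sum_{j=0}^{m-1}e(\Pi_j)\le R\sqrt{k/m}.$$

With probability at least $1-\delta$, some $j$ therefore has $e(\Pi_j)\le R\sqrt{k/m}/\delta$. For that $j$ and a fresh example, Markov's inequality gives $\Pr(\rho_y(\Pi_j\mu+z)<\epsilon-\eta)\le\alpha'$.

Now $\Pi_j\mu+z=\Pi_jx+(I-\Pi_j)z$, and the last term is independent of $(\Pi_jx,y)$. Fix it at a value $w_0$ that preserves the bound. Since $V_j\subseteq V_m$, the classifier $v\mapsto h(\Pi_jQv+w_0)$ proves the first inequality in (2). The second follows as before. ∎

**Proof of Theorem 2.7(b).** Use the construction from Theorem 2.5. An example with signal $s$ has

$$v=Cs+z_1,\qquad w=Ob+z_2,\qquad b=(I-C^\top C)^{1/2}s,\quad\|b\|\le R.$$

Let a round $X_i$ consist of one source example and one target example, together with their signals. Let $P_0$ be the distribution of a round in which both $w$ components are replaced by independent noise. Put $a_n=\mathrm{KL}(\mathrm{Law}(X_1,\dots,X_n)\,\|\,P_0^{\otimes n})$.

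Condition on all signals, labels and $v$ components, whose distribution does not depend on $O$. The KL divergence is at most the logarithm of the second moment of the likelihood ratio. For independent uniform $O,O'$, that moment is

$$\mathbb E\exp\Big(\frac1{\sigma^2}\sum_{i=1}^{2n}\langle Ob_i,O'b_i\rangle\Big)\le\frac1{2n}\sum_{i=1}^{2n}\mathbb E\exp\Big(\frac{2n\|b_i\|^2\zeta}{\sigma^2}\Big)\le\exp\Big(\frac{2n^2R^4}{\sigma^4d'}\Big),$$

by convexity and (5). Thus $a_n\le2n^2R^4/(\sigma^4d')$.

By the chain rule,

$$a_{i+1}-a_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{i+1}\mid X_1,\dots,X_i)\,\|\,P_0\big).$$

These increments are nondecreasing, by exchangeability and the convexity of KL divergence. Hence $a_{n+1}-a_n\le a_{2n}/n\le8nR^4/(\sigma^4d')$.

By Pinsker's inequality, the predictive distribution of round $n+1$ is within $2(R/\sigma)^2\sqrt{n/d'}$ of $P_0$ in expected total variation. Under $P_0$, every classifier has target error at least $B_0(T^C)=\Psi(\epsilon,\alpha)$. ∎

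### A.4 Denoising

**Proof of Theorem 3.1.** Draw independent examples $x_\pm$ from the two classes, with signals $\mu_\pm$. Independently draw a uniform $t\in[0,1]$ and $z'\sim N(0,\Gamma)$. Let

$$G=\nabla F\big(tx_++(1-t)x_-+\sqrt{2t(1-t)}\,z'\big).$$

By (1), $\|G\|\le1$. Since $t^2+(1-t)^2+2t(1-t)=1$, the argument of $\nabla F$, given $\mu_\pm$ and $t$, has distribution $N(t\mu_++(1-t)\mu_-,\Gamma)$. The fundamental theorem of calculus gives

$$\mathbb E\langle G,\mu_+-\mu_-\rangle=\mathbb EF(x_+)-\mathbb EF(x_-)=2\bar\epsilon.$$

So $X=\mu_+-\mu_--2\bar\epsilon G$ satisfies

$$\mathbb E\|X\|^2\le D^2-8\bar\epsilon^{\,2}+4\bar\epsilon^{\,2}=D^2-4\bar\epsilon^{\,2}.$$

Let $\bar f_b$ be the mean of $f_b$ over the reference draws. By the symmetry $t\leftrightarrow1-t$, we have $\mathbb E[G\mid\mu_b,x_b]=b\bar f_b(x_b)$. With $c_b=\mathbb E[\mu_b-2\bar\epsilon\bar f_b(x_b)]$, it follows that

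$$\mathbb E[X\mid\mu_b,x_b]-\mathbb EX=b\big(\mu_b-c_b-2\bar\epsilon\bar f_b(x_b)\big).$$

The two examples are independent, so these are the projections of $X$ onto two orthogonal subspaces of $L^2$. Bessel's inequality gives

$$\sum_{b=\pm1}\mathbb E\|\mu_b-c_b-2\bar\epsilon\bar f_b(x_b)\|^2\le D^2-4\bar\epsilon^{\,2}.$$

Divide by two. Given the example, $f_b-\bar f_b$ has mean zero and second moment at most $1/m$. This proves (4).

For sharpness, fix $a\in(0,1]$ and take, with uniform signs,

$$\mu_+=\pm\big(ae_1+\sqrt{1-a^2}\,e_3\big),\qquad\mu_-=\pm\big(ae_2+\sqrt{1-a^2}\,e_4\big).$$

Let $h(x)=\operatorname{sign}(|x_1|-|x_2|)$, so that $F=(|x_1|-|x_2|)/\sqrt2$. Then $D^2=2$, and $\bar\epsilon\to a/\sqrt2$ as $\Gamma\to0$. The features lie in the span of $e_1,e_2$. The left side of (4) is therefore at least $1-a^2$, which is the limit of the right side. ∎

### A.5 Clustered domains

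**Lemma A.3.** *Consider inputs $c_i+z$, with at most $K$ labeled centers and $z\sim\gamma_m$.*

(a) *Let $\epsilon\ge0$ and $\tau>0$. If centers with different labels are at least $2(\epsilon+\tau)$ apart, the nearest-center rule has error at radius $\epsilon$ at most $Ke^{-\tau^2/(2\sigma^2)}$, conditionally on each center.*

(b) *Let $\epsilon>0$. If some classifier's conditional errors at radius $\epsilon$ on two centers with different labels sum to less than 1, these centers are at least $2\epsilon$ apart.*

*Proof.* (a) An error requires the noise to have a component of at least $\tau$ toward some center with another label. Apply the Gaussian tail bound and a union bound.

(b) Some common value of $z$ is robustly classified at both centers. The open $\epsilon$-balls around $c_i+z$ and $c_j+z$ then carry different labels, so they are disjoint. ∎

**Proof of Theorem 4.1.** (a) Suppose $B_\epsilon(S^C)\le\alpha<p$, and take a classifier with robust error below $p$ on $S^C$. Any two of its conditional errors sum to less than 1. By Lemma A.3(b), $\|Cu\|\ge2\epsilon$ for all $u\in\mathcal V_S$.

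Fix $v\in\mathcal V_T$. By the definition of $\epsilon^*$, some $u\in\mathcal V_S$ has an orthogonal decomposition

$$u=cv+w,\qquad\|w\|\le2\epsilon^*,\qquad|c|\le\|u\|/\|v\|\le2R/\Delta.\tag{9}$$

Then $2\epsilon\le|c|\|Cv\|+2\epsilon^*$, so $\|Cv\|\ge\Delta(\epsilon-\epsilon^*)/R$. Apply Lemma A.3(a) to $T^C$ at radius zero.

(b) Let $v$ attain the maximum defining $\epsilon^*$, and let $C$ project onto $v^\perp$. Source centers with different labels remain at least $2\epsilon^*$ apart, so $B_\epsilon(S^C)\le\alpha$ by Lemma A.3(a). Two target centers with different labels coincide, so $B_0(T^C)\ge p$. ∎

**Proof of Theorem 4.2.** For the converse, partition each source class into blocks of size $q$, and let $C$ average the coordinates within each block. Centers with different source labels are $R\sqrt{2/q}\ge2(\epsilon+\tau)$ apart. So $B_\epsilon(S^C)\le\alpha$ by Lemma A.3(a). Indices in one block are indistinguishable, so the target accuracy is at most $1/q$. The case $q=1$ also shows that $B_\epsilon(S)\le\alpha$.

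For the first claim, take $C,h_0$ attaining $\Psi(\epsilon,\alpha)$ as in Lemma A.2, and put $c_i=RCe_i$. Call $i$ *good* if the conditional robust error of $h_0$ at $c_i$ is below $1/2$. Each source class has at least $K(1/2-2\alpha)$ good indices. By Lemma A.3(b), good centers in opposite classes are at least $2\epsilon$ apart.

In class $b$, select a maximal set of good indices whose centers are pairwise at least $\tau$ apart, and let $N_b$ be its size. Every good center of that class is within $\tau$ of a selected one. So some selected center $c_b^*$ is within $\tau$ of the centers of a set $I_b$ of indices in that class, where

$$|I_b|\ge K(1/2-2\alpha)/N_b.$$

Their average $RC\mathbf 1_{I_b}/|I_b|$ is also within $\tau$ of $c_b^*$. Since $C$ is a contraction and $I_+,I_-$ are disjoint,

$$2\epsilon\le\|c_+^*-c_-^*\|\le2\tau+R\sqrt{\frac1{|I_+|}+\frac1{|I_-|}}\le2\tau+R\sqrt{\frac{N_++N_-}{K(1/2-2\alpha)}}.$$

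Rearranging gives

$$\frac{N_++N_-}K\ge(1-4\alpha)\Big(\frac{\epsilon-\tau}{\epsilon_{\max}}\Big)^2.$$

All selected centers are pairwise at least $\tau$ apart. Predict the index of the nearest one. By Lemma A.3(a), each selected index is recovered with probability at least $1-Ke^{-\tau^2/(8\sigma^2)}=1-\alpha$. Finally, $(1-4\alpha)(1-\alpha)\ge1-5\alpha$. ∎

**Proof of Proposition 4.3.** Fix $v\in\mathcal V_T$ and take the decomposition (9). Changing signs if necessary, write $u=s_+-s_-$, where $s_\pm$ has source label $\pm1$. The network is at least $1$ at $U(s_+-w/2)$ and at most $-1$ at $U(s_-+w/2)$. These points differ by $cUv$, so

$$2\le L|c|\,\|WUv\|\le\frac{2LR}\Delta\,\|WUv\|.$$

Since $|\phi(t)-\phi(t')|\ge\kappa|t-t'|$, the features of target signals with different labels are at least $\beta=\kappa\Delta/(LR)$ apart.

Noise $z$ moves a feature vector by at most $\|Wz\|$, and $\mathbb E\|Wz\|^2\le\sigma^2\|W\|_F^2$. The nearest prototype has the correct label whenever the test point and all prototypes move by less than $\beta/4$. By Markov's inequality and a union bound, this fails with probability at most $16(K+1)\sigma^2\|W\|_F^2/\beta^2$. ∎
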